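# Truncating the Longest Trajectory in Monte Carlo Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated data collection strategies reduce the number of transitions needed to evaluate a policy to accuracy $\epsilon$. However, they still run at least one trajectory up to the standard horizon $\log(1/\epsilon)/\log(1/\gamma)$. We ask what it costs to stop *every* trajectory at a fraction $\kappa<1$ of this horizon. For arbitrary dynamics, no budget is sufficient. For reversible dynamics with a warm start, we determine the exact exponent of the minimax budget, with no assumption on the number of states or on the mixing time. There is a sharp threshold, which tends to $\kappa^*=0.357\ldots$ as $\gamma\to1$. Above it, the budget of the truncated strategy only needs to grow by a factor $1+o(1)$. Below it, every algorithm needs polynomially more transitions. As $\gamma\to1$, we obtain the whole trade-off in closed form, also for non-reversible dynamics that satisfy a sector condition.

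## 1. Introduction

Monte Carlo evaluation estimates the discounted return of a policy from simulated trajectories. Poiani, Metelli and Restelli (2023) showed that, for a given budget of transitions, these trajectories should have different lengths. Since late rewards count for little, most trajectories can be cut early.

One feature of the uniform strategy survives in their schedule: at least one trajectory must reach the full horizon. This matters on the parallel simulators that motivate their work, because a batch is complete only when its longest trajectory ends. The schedule saves transitions, but it does not save waiting time. *Can the longest trajectory be truncated as well, and at what cost in budget?*

The neglected tail of the return is then much larger than $\epsilon$, so it must be extrapolated from noisy early rewards. One might expect this to be always expensive. We show that it is asymptotically free over a wide range of lengths, and we compute its price outside that range.

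**Contributions and Outline.** After the preliminaries (Section 2), we reduce the question to an extremal problem for polynomials (Section 3.1). The reduction works in both directions and covers adaptive algorithms that observe the states. We solve the extremal problem for reversible dynamics at every discount factor (Section 3.2), and under any sector condition as $\gamma\to1$ (Section 3.3). Related works are discussed in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

**Markov Decision Process.** We consider a finite MDP with rewards $R(s,a)\in[0,1]$, initial distribution $\nu$, discount factor $\gamma=e^{-\ell}\in(0,1)$, and a fixed stationary policy. Let $P$ and $r$ be the state kernel and the mean reward under this policy. The goal is to estimate $J=\sum_{t\ge0}\gamma^t\nu P^tr$.

**Data Collection Strategies.** A Data Collection Strategy (DCS) prescribes the number $n_t$ of independent trajectories that reach step $t$, with $n_0\ge\dots\ge n_{T-1}\ge1$. Its estimator is $\hat J_{\mathbf n}=\sum_{t<T}\gamma^t\bar R_t$, where $\bar R_t$ is the average reward at step $t$. Poiani, Metelli and Restelli (2023, Proposition 3.2) prove that, with probability at least $1-\delta$,

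$$
|\hat J_{\mathbf n}-\mathbb E\hat J_{\mathbf n}|\le \mathrm{CI}_\delta(\mathbf n):=\sqrt{\frac12\log\frac2\delta\sum_{t<T}\frac{c_t}{n_t}},\qquad c_t=\frac{\gamma^t(\gamma^t+\gamma^{t+1}-2\gamma^T)}{1-\gamma}. \tag{1}
$$

We use the large-$T$ form $n_t=\lceil\Lambda(1-\gamma)\gamma^t\rceil$ of their allocation $n_t\propto\sqrt{c_t}$. It costs at most $\Lambda+T$ transitions, and it has $\mathrm{CI}_\delta(\mathbf n)\le\epsilon$ whenever

$$
\Lambda\ge\Lambda_{\rm TT}(\epsilon):=\frac{(1+\gamma)\log(2/\delta)}{2(1-\gamma)^3\epsilon^2}.
$$

**Classes of Environments.** Fix $D\ge2$ and $\alpha\in[0,1]$. The class $\mathcal M_\alpha$ contains the MDP–policy pairs, of any finite size, for which $P$ has a fully supported stationary distribution $\mu$ satisfying:

- *Warm start:* $\sum_s\nu(s)^2/\mu(s)\le D$.
- *Sector condition:* $|\arg\langle f,(I-P)f\rangle_\mu|\le\pi\alpha/2$ for every complex $f$, with $\arg0:=0$.

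The case $\alpha=0$ is reversibility, and the case $\alpha=1$ puts no restriction on $P$. Let $\mathbb D$ be the closed unit disc, and define

$$
K_\alpha=\Big\{z\in\mathbb D:|\arg(1-z)|\le\tfrac{\pi\alpha}2\Big\},\qquad L_\alpha=\Big\{z:\Big|\arg\tfrac{1-z}{1+z}\Big|\le\tfrac{\pi\alpha}2\Big\}\cup\{-1\}.
$$

The sector condition says that the numerical range of $P$ on $L^2(\mu)$ lies in the convex set $K_\alpha$. We have $L_\alpha\subseteq K_\alpha$, $L_0=K_0=[-1,1]$ and $L_1=K_1=\mathbb D$. We write $\|p\|_E=\max_E|p|$.

**Minimax Budget.** An algorithm with *cap* $T$ collects on-policy trajectories from $\nu$, each of length between $1$ and $T$. It does not know the MDP. It sees states, actions and rewards, and it may decide adaptively when to reset.

Fix $\delta\in(0,1/4]$ and $\kappa\in(0,1)$. An algorithm is $\epsilon$-*accurate* if, on every instance of $\mathcal M_\alpha$, its error is at most $\epsilon$ with probability at least $1-\delta$. We denote by $\Lambda^*(\epsilon)\in[1,\infty]$ the smallest transition budget of an $\epsilon$-accurate algorithm with cap

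$$
T=\lceil\kappa\log(1/\epsilon)/\ell\rceil .
$$

Unless stated otherwise, $o(1)$ refers to $\epsilon\to0$ with all other parameters fixed.

## 3. Truncating All Trajectories in Monte Carlo Evaluation

### 3.1. From Polynomials to Estimators, and Back

Let $p$ be a real polynomial of degree at most $T$ with $p(1/\gamma)=1$. Let $e_t$ be the Taylor coefficients of $p(z)/(1-\gamma z)$ at zero. We add to the DCS a second batch of $N$ trajectories of length $T$, and use it to correct the estimate:

$$
\hat J=\hat J_{\mathbf n}-\frac1N\sum_{i=1}^N\sum_{t<T}e_tR^{(i)}_t. \tag{2}
$$

**Proposition 3.1.** *On $\mathcal M_\alpha$, with probability at least $1-\delta_1-\delta_2$,*

$$
|\hat J-J|\le \mathrm{CI}_{\delta_1}(\mathbf n)+\frac{3\sqrt D\,\|p\|_{K_\alpha}}{1-\gamma}+\frac{T\|p\|_{\mathbb D}}{1-\gamma}\sqrt{\frac{\log(2/\delta_2)}{2N}}.
$$

The size of $p$ on $K_\alpha$ controls the bias, and its size on the disc controls the additional noise. Minimizing the bound over $p$ is a convex problem that involves no data. The uncorrected estimator corresponds to $p(z)=(\gamma z)^T$.

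Conversely, every accurate algorithm, whether linear or not, yields such a polynomial.

**Proposition 3.2.** *Suppose that an $\epsilon$-accurate algorithm on $\mathcal M_\alpha$ has cap $T$ and budget $\Lambda$. Let $q\in(0,1)$ and $\bar\gamma=(1-q)\gamma$. Then some polynomial $p$ of degree at most $T$ satisfies*

$$
p(1/\bar\gamma)=1,\qquad\|p\|_{L_\alpha}\le\frac{8\epsilon}q,\qquad\max\{1,\|p\|_{\mathbb D}\}\le\frac{24\,\epsilon\sqrt\Lambda}q .
$$

For $\alpha=1$, the maximum principle gives $1\le\bar\gamma^{-T}\|p\|_{\mathbb D}\le8\epsilon\bar\gamma^{-T}/q$. Since $\kappa<1$, this fails for small $q$ and $\epsilon$. Thus, for arbitrary dynamics, the full-length trajectory is necessary at any budget.

### 3.2. Reversible Dynamics

For $\beta\in[0,1]$, define

$$
g_\gamma(\beta)=\int_0^{\ell}\sqrt{\frac12+\frac12\sqrt{1+\frac{\beta^2}{\sinh^2x}}}\,dx,\qquad h(\beta)=\frac12\int_0^{\arcsin\beta}\sqrt{\frac\beta{\sin\theta}-1}\,d\theta .
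$$

The function $g_\gamma$ increases continuously from $\ell$ to $\operatorname{arccosh}(1/\gamma)$.

**Theorem 3.3.** *Let $\alpha=0$, $\gamma\in(0,1)$ and $\kappa_0=\ell/\operatorname{arccosh}(1/\gamma)$. If $\kappa<\kappa_0$, then $\Lambda^*(\epsilon)=\infty$ for all small $\epsilon$. If $\kappa>\kappa_0$, let $\beta$ solve $g_\gamma(\beta)=\ell/\kappa$. Then*

$$
\lim_{\epsilon\to0}\frac{\log\Lambda^*(\epsilon)}{\log(1/\epsilon)}=2\max\Big\{1,\frac{h(\beta)}{g_\gamma(\beta)}\Big\}.
$$

*If moreover $h(\beta)<g_\gamma(\beta)$, then $\Lambda^*(\epsilon)\le(1+o(1))\Lambda_{\rm TT}(\epsilon)$. The upper bounds are attained by (2) with a fixed DCS.*

The substitution $\sin\theta=\beta x$ shows that $h(\beta)/\beta$ increases, whereas $g_\gamma(\beta)/\beta$ decreases. Hence $h/g_\gamma$ increases strictly, from $0$ to $\operatorname{arccosh}(\sqrt2)/\operatorname{arccosh}(1/\gamma)$.

For $\gamma\le1/\sqrt2$, every $\kappa>\kappa_0$ is therefore free. For $\gamma>1/\sqrt2$ there are three regimes. As $\kappa$ decreases, truncation is first free, then polynomially expensive, and finally impossible.

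### 3.3. Non-Reversible Dynamics

For discount factors close to one, the trade-off has an elementary expression under every sector condition.

**Theorem 3.4.** *Let $\alpha\in[0,1)$ and $\tau=1-\alpha$. Let $\psi\in(0,\pi/2)$ be the unique solution of*

$$
\kappa=\frac{\sin^\tau\psi}{1+\tau\psi\cot\psi}.
$$

*As $\gamma\to1$, the $\liminf_{\epsilon\to0}$ and the $\limsup_{\epsilon\to0}$ of $\log\Lambda^*(\epsilon)/\log(1/\epsilon)$ both converge to*

$$
\max\Big\{2,\ \frac{\pi}{\psi+\tau^{-1}\tan\psi}\Big\}.
$$

*If $\psi+\tau^{-1}\tan\psi>\pi/2$, then $\Lambda^*(\epsilon)\le(1+o(1))\Lambda_{\rm TT}(\epsilon)$ for every $\gamma$ close enough to $1$.*

The free threshold $\kappa^*(\alpha)$ is obtained by solving $\psi+\tau^{-1}\tan\psi=\pi/2$. It is smaller than one for every $\alpha<1$.

| $\alpha$ | $0$ | $0.5$ | $0.9$ |
|---|---|---|---|
| $\kappa^*(\alpha)$ | $0.357$ | $0.472$ | $0.748$ |

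**Example 3.5.** Consider reversible dynamics with $\gamma\to1$. The last $64\%$ of the standard horizon can be dropped at no asymptotic cost. Keeping a quarter of the horizon requires a budget of about $\epsilon^{-3.0}$, and keeping a tenth requires about $\epsilon^{-7.8}$.

### 3.4. Discussion

In the free regime, the corrections $e_t$, $t<T$, are polynomially small in $\epsilon$. The second batch then takes a vanishing share of the budget, and the original schedule and confidence interval are asymptotically unchanged. Estimator (2) uses only rewards, so it also applies when the states are hidden.

The warm start cannot be dropped. A birth–death chain on $\{0,\dots,T+1\}$ with a strong drift to the right is reversible. If it starts from $0$, a reward at the last state changes $J$ by an amount of order $\gamma^{T}$, and it is never observed.

Both theorems are asymptotic, and their $o(1)$ terms depend on $\gamma$, while the two propositions hold at every accuracy. For $0<\alpha<1$, our exponents match only as $\gamma\to1$. We do not claim that the constant in $\Lambda_{\rm TT}$ is optimal.

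## 4. Conclusions and Future Works

We determined how the transition budget of Monte Carlo evaluation grows when the longest trajectory is shortened. Under a warm start and a sector condition, a constant fraction of a long horizon can be removed for free, and the remainder has an explicit polynomial price. The exact exponent for non-reversible dynamics at fixed $\gamma$ remains open. So do the off-policy problem and the case of simulators that can restart from a visited state.

## References

- Brown, H. and Grabovsky, Y. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.*, 2024.
- Cohen-Steiner, D., Kong, W., Sohler, C. and Valiant, G. Approximating the spectrum of a graph. *KDD*, 2018.
- Crouzeix, M. and Palencia, C. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017.
- Demanet, L. and Townsend, A. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.
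- Donoho, D. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- Driscoll, T., Toh, K.-C. and Trefethen, L. N. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.
- Goyal, V. and Grand-Clément, J. A first-order approach to accelerated value iteration. *Oper. Res.*, 2023.
- Jin, Y., Musco, C., Sidford, A. and Singh, A. V. Moments, random walks, and limits for spectrum approximation. *COLT*, 2023.
- Metelli, A. M., Mutti, M. and Restelli, M. A tale of sampling and estimation in discounted reinforcement learning. *AISTATS*, 2023.
- Poiani, R., Metelli, A. M. and Restelli, M. Truncating trajectories in Monte Carlo reinforcement learning. *ICML*, 2023.
- Poiani, R., Nobili, N., Metelli, A. M. and Restelli, M. Truncating trajectories in Monte Carlo policy evaluation: an adaptive approach. *NeurIPS*, 2023.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv, 2019.
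- Siciak, J. Extremal plurisubharmonic functions in $\mathbb C^N$. *Ann. Polon. Math.*, 1981.

## A. Related Works

The closest work is Poiani, Metelli and Restelli (2023), whose schedule and confidence interval we use. Poiani, Nobili, Metelli and Restelli (2023) adapt the schedule to the data but keep the horizon. Metelli, Mutti and Restelli (2023) compare reset strategies in terms of parallel running time and mixing. Their bias bounds for fixed horizons are of order $\gamma^T$, and their geometric resets also produce trajectories of at least the standard length.

Residual polynomials and their analysis through potential theory are classical in numerical linear algebra (Driscoll et al., 1998). The value $\kappa_0$ is the usual Chebyshev rate, and Goyal and Grand-Clément (2023) obtain a square-root acceleration for reversible MDPs. These methods apply $P$ exactly. With sampled rewards, the coefficients of the polynomial amplify the noise, which gives rise to our second constraint.

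Noisy extrapolation of analytic and completely monotone functions is studied by Demanet and Townsend (2019) and by Brown and Grabovsky (2024). Cohen-Steiner et al. (2018) and Jin et al. (2023) recover graph spectra from random walks by moment methods. The duality between linear estimators and two-point lower bounds follows Donoho (1994) and Polyanskiy and Wu (2019). Our barrier inequalities are of Bernstein–Walsh type. To our knowledge, the exponents and thresholds of Theorems 3.3 and 3.4 are new.

## B. Proofs and Derivations

Besides textbook results, we use the following two theorems.

**Crouzeix and Palencia (2017).** If the numerical range of a matrix $P$ lies in a compact set $K$, then $\|p(P)\|\le(1+\sqrt2)\|p\|_K$ for every polynomial $p$.

**Siciak (1981).** Let $Q$ be continuous on $\mathbb D$, and let $z_0\in\mathbb C$. Consider the subharmonic functions $U$ on $\mathbb C$ with $U\le Q$ on $\mathbb D$ and $U\le\log^+|z|+O(1)$. The supremum of $U(z_0)$ over them equals the supremum of $k^{-1}\log|f(z_0)|$ over $k\ge1$ and polynomials $f$ with $\deg f\le k$ and $|f|\le e^{kQ}$ on $\mathbb D$.

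### B.1. Reduction to Polynomials

**Proof of Proposition 3.1.** Since $p(1/\gamma)=1$, the function $a(z)=(1-p(z))/(1-\gamma z)$ is a polynomial of degree less than $T$. Its coefficients are $\gamma^t-e_t$. Hence $\mathbb E\hat J=\nu a(P)r$, and

$$
J-\mathbb E\hat J=\big\langle \nu/\mu,\ p(P)(I-\gamma P)^{-1}r\big\rangle_\mu .
$$

Cauchy–Schwarz and the Crouzeix–Palencia theorem bound the modulus of this by the second term of the claim. Cauchy's estimate gives $|e_t|\le\|p\|_{\mathbb D}/(1-\gamma)$. We conclude by applying (1) to the first batch and Hoeffding's inequality to the second. ∎

**Proof of Proposition 3.2.**

*Step 1: duality.* Put $\eta=1/(2\sqrt\Lambda)$. Let $\mathcal C\subset\mathbb R^T\times\mathbb R$ be the compact convex hull of the vectors

$$
\Big(\big(\operatorname{Re}(cz^t)\big)_{t<T},\ \operatorname{Re}\frac c{1-\bar\gamma z}\Big),\qquad |c|=1,\quad z\in L_\alpha .
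$$

Let $\Delta=\max\{y:(x,y)\in\mathcal C,\ \|x\|_\infty\le\eta\}$. Mixing $c=\pm1$ at $z=0$ gives $\Delta\ge\eta$. Write $a(z)=\sum_{t<T}a_tz^t$. The minimax theorem, applied to $y-a\cdot x+\eta\|a\|_1$, gives

$$
\Delta=\min_{a\in\mathbb R^T}\Big\{\Big\|\frac1{1-\bar\gamma z}-a(z)\Big\|_{L_\alpha}+\eta\|a\|_1\Big\}.
$$

For a minimizer $a$, set $p(z)=1-(1-\bar\gamma z)a(z)$. Then $p(1/\bar\gamma)=1$ and $\|p\|_{L_\alpha}\le2\Delta$. Moreover, $\max\{1,\|p\|_{\mathbb D}\}\le1+2\Delta/\eta\le3\Delta/\eta$. It thus suffices to prove $\Delta\le4\epsilon/q$. Suppose the contrary.

*Step 2: random walks with a prescribed eigenvalue.* Write a maximizer as a finite convex combination of the generating vectors, with weights $w_j>0$ and parameters $(c_j,z_j)$. After a small perturbation, $|z_j|<1$, and $z_j$ is interior to $L_\alpha$ if $\alpha>0$, or real if $\alpha=0$.

For $z=e^{-\rho+i\theta}$ with $\rho>0$, we have $\tan|\arg\frac{1-z}{1+z}|=|\sin\theta|/\sinh\rho$. Since $|\sin k\theta|\le k|\sin\theta|$ and $\sinh k\rho\ge k\sinh\rho$, the interior of $L_\alpha$ is closed under positive integer powers.

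Consider the walk $\zeta\mapsto\zeta X_j$ on the $n$-th roots of unity, where $\Pr(X_j=\xi)\propto|\xi-z_j|^{-2}$. Its kernel is normal, with eigenvalues $\mathbb EX_j^k$. The Fourier series of the Poisson kernel gives

$$
\mathbb EX_j^k=z_j^k+O(|z_j|^{n/2})\quad\text{uniformly in }1\le k\le n/2.
$$

The other eigenvalues are the conjugates of these, and $1$. If $\alpha>0$, the powers of $z_j$ together with $0$ form a compact subset of the interior of $L_\alpha$, so all eigenvalues lie in $L_\alpha$ for large $n$. If $\alpha=0$, the walk is symmetric and the same conclusion holds.

Set $x_t=\sum_jw_j\operatorname{Re}\big(c_j(\mathbb EX_j)^t\big)$. For a small enough perturbation and large $n$,

$$
\sum_{t\ge0}\bar\gamma^tx_t>4\epsilon/q,\qquad |x_t|\le1.1\,\eta\quad(t<T). \tag{3}
$$

*Step 3: two MDPs.* A state is a tuple $(j,\zeta,b,i)$. Under $\mu$, the index $j$ has law $w$ and $\zeta$ is uniform. The bit $b$ has mean $(1+\operatorname{Re}\zeta)/2$, and the label $i$ is uniform on $\{1,\dots,M\}$. States of zero mass are discarded. In every state, the policy chooses between two actions:

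- With probability $1-q$ it *waits*. The reward is $0$, $\zeta$ moves to $\zeta X_j$, and $(b,i)$ is redrawn given the new $\zeta$.
- With probability $q$ it *probes*. The reward is $b$, and the next state is drawn from $\mu$.

The waiting kernel acts as the walks of Step 2 on functions of $(j,\zeta)$, and it vanishes on their orthogonal complement. The probing kernel is an orthogonal projection. By convexity, the numerical range of $P$ lies in $K_\alpha$.

The two initial distributions are $\nu_\pm=(1\pm\operatorname{Re}(\bar c_j\zeta))\mu$. They satisfy $\sum_s\nu_\pm(s)^2/\mu(s)=3/2$, so both instances belong to $\mathcal M_\alpha$.

After $t$ initial waits, $b$ has mean $\frac12\pm\frac14x_t$. After any probe, it has mean $\frac12$. Therefore, by (3),

$$
J_+-J_-=\frac q2\sum_{t\ge0}\bar\gamma^tx_t>2\epsilon.
$$

*Step 4: indistinguishability.* Give the algorithm $\Lambda$ complete trajectories of length $T$, from which it can simulate its own run. In the actions and rewards of one trajectory, only the reward of the first probe has a law that depends on the sign. If that probe occurs at time $t$, the Kullback–Leibler divergence is at most $\frac43x_t^2$. By (3) and Pinsker's inequality, the two laws of all actions and rewards are within $0.45$ in total variation.

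Now rename the states by a uniformly random permutation, which keeps each instance in $\mathcal M_\alpha$. The event that all sampled labels $i$ are distinct is independent of the actions and rewards, and its probability tends to one as $M\to\infty$. On this event, the observed names form a uniform sequence of distinct names, independent of the actions, the rewards and the sign.

For large $M$, the two laws of the full data are thus at distance less than $1/2$. An $\epsilon$-accurate algorithm would test between them with both error probabilities at most $1/4$, which is a contradiction. ∎

Call a pair $(g,h)$ **attainable** if some continuous subharmonic $U$ on $\mathbb C$ satisfies

$$
U\le0\text{ on }K_\alpha,\qquad U\le h+\log^+|z|,\qquad U(1/\gamma)\ge g.
$$

Call it a **barrier at $\bar\gamma$** if, for every $T$, every polynomial of degree at most $T$ satisfies

$$
|p(1/\bar\gamma)|\le e^{Tg}\max\{\|p\|_{L_\alpha},\,e^{-Th}\|p\|_{\mathbb D}\}. \tag{4}
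$$

**Lemma B.1.**

*(a) If $(g,h)$ is attainable and $\kappa g>\ell$, then*
$$\Lambda^*(\epsilon)\le(1+o(1))\Lambda_{\rm TT}(\epsilon)+\epsilon^{-2-2\kappa(h-g)/\ell-o(1)}.$$

*(b) If $(g,h)$ is a barrier at some $\bar\gamma<\gamma$ and $\kappa g<\ell$, then*
$$\Lambda^*(\epsilon)\ge\epsilon^{-2\max\{1,\kappa h/\ell\}+o(1)}.$$

*Proof.* (a) Apply Siciak's theorem with $Q=U$. For each $\eta>0$, it gives some $k$ and a polynomial $f$ of degree at most $k$ with $|f|\le e^{kU}$ on $\mathbb D$ and $|f(1/\gamma)|\ge e^{k(g-\eta)}$.

Take $(f/f(1/\gamma))^{\lfloor T/k\rfloor}$ and replace its coefficients by their real parts. This does not increase its norms on sets that are symmetric under conjugation. Letting $\eta\to0$ slowly, we obtain real polynomials of degree at most $T$ with

$$
p(1/\gamma)=1,\qquad\|p\|_{K_\alpha}\le e^{-Tg+o(T)}=o(\epsilon),\qquad\|p\|_{\mathbb D}\le e^{T(h-g)+o(T)}.
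$$

Use Proposition 3.1 with $\delta_1=\delta-\epsilon$, $\delta_2=\epsilon$ and $N=\lceil T^5\|p\|_{\mathbb D}^2/\epsilon^2\rceil$. Its last two terms are $o(\epsilon)$, so a first batch of $(1+o(1))\Lambda_{\rm TT}(\epsilon)$ transitions suffices. The second batch costs $NT$.

(b) Take $p$ from Proposition 3.2. Since $\epsilon e^{Tg}\to0$, we have $e^{Tg}\|p\|_{L_\alpha}<1$ for small $\epsilon$. Then (4) forces $\|p\|_{\mathbb D}\ge e^{T(h-g)}\ge\epsilon e^{Th}$. Hence $\sqrt\Lambda\ge\frac q{24}\max\{1/\epsilon,e^{Th}\}$. ∎

### B.2. Reversible Results

**Lemma B.2.** *Let $\alpha=0$ and $\beta\in(0,1)$. For every $\gamma$, the pair $(g_\gamma(\beta),h(\beta))$ is attainable and is a barrier at $\gamma$.*

*Proof.* Let $I=[-1,1]$ and $A=\{e^{i\theta}:|\sin\theta|\ge\beta\}$. We construct a potential that is constant on each of these two sets.

The zeros of $Q(z)=(z^2-1)^2+4\beta^2z^2$ are the endpoints of the two arcs of $A$. Thus $\sqrt Q$ has a holomorphic branch off $A$ that is positive on $\mathbb R$. The function $W=\sqrt Q+1-z^2$ satisfies

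$$
W(W-2)=2z^2(2\beta^2-W),\qquad W(\infty)=2\beta^2 .
$$

If $W(z)\le0$, this identity forces $z$ to be real, but $W>0$ on $\mathbb R$. So $W$ avoids $(-\infty,0]$, and

$$
f(z)=\frac{\sqrt{2\beta^2/W(z)}}{\sqrt{z^2-1}}
$$

is holomorphic off $I\cup A$, with $f(z)\sim1/z$ at infinity. For $F=zf$ we compute

$$
F^2=\frac{1+\sigma}2,\qquad\sigma=\frac{\sqrt Q}{z^2-1},\qquad\sigma^2=1+\frac{4\beta^2}{(z-1/z)^2}.
$$

For $|z|>1$, $\sigma^2$ avoids $(-\infty,0]$, so $\sigma$ and $F$ are the principal square roots there.

On $A$, put $\sigma_0=\sqrt{1-\beta^2/\sin^2\theta}$. Since $\sqrt Q$ changes sign across $A$, the boundary values of $F$ from outside and from inside are

$$
F_{\rm out}=\sqrt{(1+\sigma_0)/2},\qquad F_{\rm in}=\pm\sqrt{(1-\sigma_0)/2}.
$$

By Cauchy's formula, $f(z)=\int(z-\xi)^{-1}d\varrho(\xi)$, where

$$
d\varrho=\frac{\sqrt{2\beta^2/W(x)}}{\pi\sqrt{1-x^2}}\,dx\ \text{ on }I,\qquad d\varrho=\frac{F_{\rm out}-F_{\rm in}}{2\pi}\,d\theta\ \text{ on }A .
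$$

Both densities are nonnegative and $f\sim1/z$, so $\varrho$ is a probability measure. It is symmetric about both axes.

Let $U$ be $\int\log|z-\xi|\,d\varrho(\xi)$ minus its value at $z=1$. The densities have at worst inverse square-root singularities, so $U$ is continuous. It is subharmonic on $\mathbb C$, and harmonic off $I\cup A$, where $U_x-iU_y=f$.

The boundary values of $f$ on $I$ are imaginary, so $U=0$ on $I$. On the unit circle, $\frac d{d\theta}U(e^{i\theta})=-\operatorname{Im}F_{\rm out}$, which vanishes on $A$. For $0<\theta<\arcsin\beta$, $\sigma$ is imaginary and $|1+\sigma|=\beta/\sin\theta$. Also, $\operatorname{Im}F<0$ in the part of the first quadrant outside the disc. Therefore, for such $\theta$,

$$
\frac d{d\theta}U(e^{i\theta})=\frac12\sqrt{\frac\beta{\sin\theta}-1}.
$$

By symmetry, $U=h(\beta)$ on $A$ and $U\le h(\beta)$ on the circle. The maximum principle gives $U\le h(\beta)+\log^+|z|$. Finally, $U(1/\gamma)=\int_0^\ell F(e^x)\,dx=g_\gamma(\beta)$. This proves attainability.

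For (4), normalize $p$ so that the maximum on its right-hand side is one. Then $\log|p|-TU$ is subharmonic off $I\cup A$, bounded above, and nonpositive on $I\cup A$. It is therefore nonpositive at $1/\gamma$. ∎

**Proof of Theorem 3.3.** Let $\kappa<\kappa_0$. Choose $\bar\gamma<\gamma$ with $\kappa\operatorname{arccosh}(1/\bar\gamma)<\ell$. For small $\epsilon$, the Chebyshev bound $|p(1/\bar\gamma)|\le e^{T\operatorname{arccosh}(1/\bar\gamma)}\|p\|_{[-1,1]}$ contradicts Proposition 3.2, whatever the budget.

Let $\kappa>\kappa_0$. For $\beta'\in(\beta,1)$, Lemma B.1(a) applies to $(g_\gamma(\beta'),h(\beta'))$. For $\beta''\in(0,\beta)$ and $\bar\gamma<\gamma$ close to $\gamma$, Lemma B.1(b) applies to $(g_{\bar\gamma}(\beta''),h(\beta''))$. Letting $\beta',\beta''\to\beta$ gives the limit.

If $h(\beta)<g_\gamma(\beta)$, the same inequality holds at some $\beta'>\beta$. The second term in Lemma B.1(a) is then $o(\epsilon^{-2})$. ∎

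### B.3. Non-Reversible Results

For $\psi\in(0,\pi/2)$, put

$$
\mathsf g(\psi)=\frac{1+\tau\psi\cot\psi}{\sin^\tau\psi},\qquad \mathsf h(\psi)=\frac{\pi\tau\cot\psi}{2\sin^\tau\psi}.
$$

The function $\mathsf g$ decreases strictly from $\infty$ to $1$. We first solve the problem obtained by magnifying a neighborhood of $z=1$. Let $\Sigma=\{\lambda:|\arg(-\lambda)|\le\pi\alpha/2\}$, and write $\lambda_+=\max\{\operatorname{Re}\lambda,0\}$.

**Lemma B.3.** *For each $\psi$, there are slits $B=\{iy:|y|\ge y_0\}$, with $y_0>0$, and a continuous subharmonic $u$ on $\mathbb C$ such that:*

1. *$u=0$ on $\Sigma$, $u=\mathsf h$ on $B$, and $u$ is harmonic elsewhere;*
2. *$u-\lambda_+$ is bounded and is at most $\mathsf h$;*
3. *$u(1)=\mathsf g$.*

*Proof.* Let $a=\cot\psi/\sin^\tau\psi$. On the half-plane $\operatorname{Re}G>0$, define

$$
\log\lambda=(1+\tau)\log G-\frac\tau2\log(G^2+a^2),\qquad\text{so that}\qquad\frac{d\log\lambda}{dG}=\frac{G^2+(1+\tau)a^2}{G(G^2+a^2)}.
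$$

This is a Schwarz–Christoffel map. For $G=it$ with $0<t<a$, $\log\lambda$ runs along the horizontal line of height $(1+\tau)\pi/2$, from $-\infty$ to $+\infty$. For $t>a$, it comes in from $+\infty$ at height $\pi/2$, turns at $t=a\sqrt{1+\tau}$, and goes back. The picture for $t<0$ is conjugate.

Hence $G\mapsto\lambda$ is a conformal map onto $\mathbb C\setminus(\Sigma\cup B)$, for some $y_0$. The unbounded end in the right half-plane corresponds to $G=\infty$, where $\lambda-G\to0$. The other two ends correspond to $G=\pm ia$.

Set $\Psi=G+\tau a\arctan(G/a)$ and $u=\operatorname{Re}\Psi>0$. Then $d\Psi/d\log\lambda=G$. At $G=it$, the boundary value of $u$ is $0$ for $|t|<a$, and $\pi\tau a/2=\mathsf h$ for $|t|>a$. So $u$ extends continuously to $\mathbb C$ as in item 1.

Since $u\ge0$, it satisfies the sub-mean inequality at points of $\Sigma$. On the upper slit, $\partial u/\partial\arg\lambda=-t$. The side with $\arg\lambda<\pi/2$ has $t>a\sqrt{1+\tau}$, and the other side has $t<a\sqrt{1+\tau}$. The normal derivative therefore jumps upward across the slit. The lower slit is symmetric and the two tips are removable, so $u$ is subharmonic.

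We have $0\le u-\operatorname{Re}G\le\mathsf h$, so the behavior at the three ends shows that $u-\lambda_+$ is bounded. Since $\partial u/\partial\log|\lambda|=\operatorname{Re}G>0$, we have $u\le\mathsf h$ on the imaginary axis. The Phragmén–Lindelöf principle in each half-plane gives item 2.

Finally, $\lambda=1$ corresponds to $G=a\tan\psi=\sin^{-\tau}\psi$, which gives item 3. ∎

**Lemma B.4.** *For every $\gamma$, the pair $(\ell\mathsf g,\ 2\tanh(\ell/2)\mathsf h)$ is a barrier at $\gamma$. For every $\eta\in(0,1)$, the pair $((1-\eta)\ell\mathsf g,\ \ell\mathsf h)$ is attainable when $\gamma$ is close enough to $1$.*

*Proof. Barrier.* Put $c=\tanh(\ell/2)$ and $z=(1+c\lambda)/(1-c\lambda)$. This map sends the left half-plane to the disc, $\Sigma$ into $L_\alpha$, and $1$ to $1/\gamma$. Suppose that $\|p\|_{L_\alpha}\le1$ and $\|p\|_{\mathbb D}\le e^{2cT\mathsf h}$, and set

$$
v(\lambda)=\frac1T\log|p(z)|+\big(2c\lambda_+-\log^+|z|\big).
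$$

This function is subharmonic in each half-plane, because $p(z)z^{-T}$ is holomorphic at $z=\infty$. At $\lambda=iy$, the normal derivative of the bracket jumps by $2c-2c/(1+c^2y^2)\ge0$. So $v$ is subharmonic on $\mathbb C$.

Moreover, $v\le0$ on $\Sigma$, and the maximum principle for $p(z)$ and $p(z)z^{-T}$ gives $v\le2c(\mathsf h+\lambda_+)$. By Lemma B.3, $v-2cu$ is bounded above, subharmonic off $\Sigma\cup B$, and nonpositive on $\Sigma\cup B$. Phragmén–Lindelöf gives $v(1)\le2c\mathsf g$. As $2c\le\ell$, we obtain

$$
\frac1T\log|p(1/\gamma)|\le\ell+2c(\mathsf g-1)\le\ell\mathsf g .
$$

*Attainability.* The function $\chi(\lambda)=\log|(e^\lambda-1)/\lambda|$ is subharmonic, with $\chi\le\lambda_+-\log^+(|\lambda|/2)$ and $\chi(1)>0$. Define

$$
\tilde u=\max\Big\{\frac{u+\eta\chi}{1+\eta},\ \lambda_+\Big\}.
$$

This function is continuous and subharmonic, and it vanishes on $\Sigma$. It satisfies $\tilde u\le\mathsf h+\lambda_+$ and $\tilde u(1)\ge\mathsf g/(1+\eta)$. It equals $\lambda_+$ for $|\lambda|\ge r_0:=2e^{\mathsf h/\eta}$.

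For $\ell r_0<1$, let $U(z)=\ell\,\tilde u(\ell^{-1}\log z)$, with the principal logarithm and $U(0)=0$. Outside $\{|\log z|\le\ell r_0\}$ it equals $\log^+|z|$, so it is continuous and subharmonic on $\mathbb C$. Also,

$$
U\le\ell\mathsf h+\log^+|z|,\qquad U(1/\gamma)\ge\frac{\ell\mathsf g}{1+\eta}.
$$

If $z\in K_\alpha$ and $|\log z|\le\ell r_0$, then $\ell^{-1}\log z$ is within $O(\ell r_0^2)$ of $(z-1)/\ell\in\Sigma$. On the rest of $K_\alpha$ we have $U=0$. Uniform continuity of $\tilde u$ on compact sets thus gives $\max_{K_\alpha}U=o(\ell)$ as $\ell\to0$. Since $1/(1+\eta)>1-\eta$, subtracting this maximum from $U$ proves the claim. ∎

**Proof of Theorem 3.4.** The parameter $\psi$ solves $\kappa\mathsf g(\psi)=1$, so

$$
2\kappa\mathsf h(\psi)=\frac{2\mathsf h(\psi)}{\mathsf g(\psi)}=\frac\pi{\psi+\tau^{-1}\tan\psi}.
$$

Take $\psi'<\psi$, and $\eta>0$ with $\kappa(1-\eta)\mathsf g(\psi')>1$. For $\gamma$ close to $1$, Lemmas B.4 and B.1(a) bound the $\limsup$ by

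$$
\max\big\{2,\ 2+2\kappa\big(\mathsf h(\psi')-(1-\eta)\mathsf g(\psi')\big)\big\}\le2\max\{1,\kappa\mathsf h(\psi')\}.
$$

Take $\psi''>\psi$, and $\bar\gamma<\gamma$ so close to $\gamma$ that $\kappa\log(1/\bar\gamma)\mathsf g(\psi'')<\ell$. Lemma B.4 at $\bar\gamma$ and Lemma B.1(b) bound the $\liminf$ from below by

$$
2\max\Big\{1,\ \kappa\mathsf h(\psi'')\frac{2\tanh(\ell/2)}{\ell}\Big\}.
$$

Letting $\gamma\to1$ and then $\psi',\psi''\to\psi$ proves the first claim.

If $\psi+\tau^{-1}\tan\psi>\pi/2$, then $\mathsf h(\psi)<\mathsf g(\psi)$. We can then choose $\psi'$ and $\eta$ so that also $\mathsf h(\psi')<(1-\eta)\mathsf g(\psi')$. The second term in Lemma B.1(a) is $o(\epsilon^{-2})$, which proves the last claim. ∎
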